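# Telltale Fishermen

Claude

*Autonomous unpublished manuscript*

## Abstract

An applicant with $k$ optional items on her CV can try all $2^k$ ways of leaving items out and keep the best offer. Accepted applications then have features missing not at random, and the existing guarantee for estimating the firms' linear policy from them is exponential in $k$. We ask whether the analyst would actually prefer a market in which nothing can be left out. For independent, symmetrically distributed features and bounded signal-to-noise ratio, the answer is no. With $d$ features, of which $k$ are optional, the minimax squared error from $n$ accepted offers is of order
$$\min\Big\{1,\ \frac{k^{1/3}+d-k}{n}\Big\}.$$
Compulsory disclosure, by contrast, requires order $d$ samples even without noise. Our estimator runs in nearly linear time, assumes no sparsity, and does not know the feature distribution. The matching lower bound holds for known Gaussian features. Both proofs rest on a change of variables that turns the strategically chosen pattern into independent coin flips.

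## 1 Introduction

We return to the fishing village of Roy [14] and Cherapanamjeri et al. [5], in the version given in *Obscurable Fishermen* [1], and give it a neighbor.

> Two villages pay their fishermen by the same linear rule. In the first, every box on the application must be filled in. In the second, many boxes are optional, and firms replace a blank by its expected value. Villagers there try every combination of blanks and sign with the highest bidder. A statistician who wants to learn the rule can afford to copy a few signed contracts from one of the two town halls.

*Which village should she visit?*

The first village offers textbook regression data. The second offers incomplete data selected on the outcome, for which [1] gives error and running time bounds polynomial in $2^k$ and asks for an efficient method.

She should nevertheless visit the second. If all $k$ boxes are optional and the features are independent and symmetric, she needs order $k$ contracts in the first village and order $k^{1/3}$ in the second. A complete application yields one number that depends on the policy, namely the income. A strategically obscured one also records $k$ decisions, each of which says something about one coefficient.

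Section 2 sets up the model. Section 3 gives an estimator with the rate above and shows that no estimator does better. For these feature distributions, this also answers the efficiency question of [1]. Section 4 discusses what remains open, and the appendix contains the proofs.

### 1.1 Related works

The model is from [1], which is the closest work. Its analysis allows dependent features with known conditional expectations, so it covers distributions that we do not. It relies on the known-index algorithm of Cherapanamjeri et al. [5], whose cost is polynomial in the number of competing linear models. For the unknown-index problem, the work of Gaitonde and Mossel [9] and Kalavasis et al. [10] was recently followed by a polynomial-time algorithm of Zhou [16]. These algorithms observe all covariates, and their bounds grow with the number of models, which here is $2^k$. Recent work on regression with missing covariates [8, 13] measures how much accuracy missingness costs. We know of no earlier result in which self-selection makes dense regression possible with fewer samples than coefficients.

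Several of our tools have precedents. With independent features, an agent's offers form a random energy model [7] in a random field [6]. Arguin and Kistler [2] analyze its extremes through a product measure with a field-dependent tilt, and Lemma 3.4 is a finite-size use of that idea. Our change of variables is a gauge transformation in the sense of spin glass theory [12]. Comparing a pattern with its neighbors to avoid an intractable likelihood goes back to Besag [4], and weighting the comparison by a detailed-balance function goes back to Bennett [3]. The link between maximization and logistic choice is classical [11].

## 2 Model

### 2.1 Agents

An agent has features $x\in\mathbb R^d$, the first $k\le d$ of which are optional. We index an obscuration pattern by the set $S\subseteq[k]$ of optional features that it *shows*. Our features will be independent and centered, so firms impute $0$ for each blank. Pattern $S$ therefore earns the offer $\mu_S+\varepsilon_S$, where
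$$\mu_S:=\sum_{h\in S}w_hx_h+\sum_{i>k}w_ix_i$$
and the $\varepsilon_S\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $x$. The agent selects
$$R:=\arg\max_S\,(\mu_S+\varepsilon_S),\qquad y:=\mu_R+\varepsilon_R .$$

**Definition 2.1** (Accepted application and luck). Let $r_h:=\mathbb 1\{h\in R\}$ for $h\le k$, and $r_i:=1$ for $i>k$. The *accepted application* $\hat x$ has entries $\hat x_i:=r_ix_i$. The agent's *luck* is $\xi:=\varepsilon_R$, so that $y=w^\top\hat x+\xi$.

### 2.2 Learner

The learner sees $n$ independent *records* $(R,\hat x,y)$ and outputs $\hat w$. The risk is $\mathbb E\|\hat w-w\|^2$, in Euclidean norm. The first village provides the benchmark.

**Example 2.1** (Compulsory disclosure needs order $d$ records). Suppose instead that the learner sees $(x,\ w^\top x+\text{noise})$, where the noise is independent of $x$ and its law does not depend on $w$. The noise may be Gaussian, the best of $2^k$ Gaussian draws, or zero. Then every estimator has risk at least $B^2\sigma^2(1-n/d)$ at some $w$ with $\|w\|=B\sigma$.

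*How many records are needed when agents may obscure?*

## 3 A cube-root law for optional features

**Assumption 3.1** (Independent symmetric features). The coordinates of $x$ are independent with variance $1$. For some $A\ge1$, each satisfies $\mathbb E e^{x_i^2/A^2}\le2$ and has an even density that is at most $A$ everywhere and at least $1/A$ on $[-1/A,1/A]$.

Standardized Gaussian and uniform features both qualify. The learner does not need to know the densities.

**Assumption 3.2** (Bounded signal-to-noise ratio). $\|w\|\le B\sigma$, where $B>0$ and $\sigma>0$ are known.

Both assumptions hold throughout. The positive constants $c,C,k_0$ depend only on $A$ and $B$, and we assume $k\ge k_0$. The constant $C_p$ may also depend on $p$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. An event is *rare* if its probability is at most $C_pk^{-p}$ for every $p$. In lemmas, algorithms and proofs we rescale so that $\sigma=1$.

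### 3.1 Estimating $w$

**Theorem 3.3** (Upper bound). *Algorithm 2 uses $O(nd\log(nk))$ arithmetic operations and evaluations of $\exp$, $\log$ and the normal distribution function. For every $n\ge1$, its output satisfies*
$$\mathbb E\|\hat w-w\|^2\le C\sigma^2\min\Big\{1,\frac{k^{1/3}+d-k}{n}\Big\}.$$
*If $n\ge8k^{1/3}$, then more precisely*
$$\mathbb E\|\hat w-w\|^2\le C\sigma^2\,\frac{\Gamma(w)+d-k}{n},\qquad \Gamma(w):=1+\sum_{h\le k}\min\big\{1,\ \sqrt k\,|w_h/\sigma|^3\big\}.$$

For example, if $k=d$ and every coefficient is $O(\sigma/\sqrt k)$, the second bound is $O(\sigma^2/n)$. The whole vector is then estimated as accurately as a single coefficient in ordinary regression.

The intuition for the exponent is as follows, with $\sigma=1$. Feature $h$ is shown with log-odds of order $\sqrt k\,w_hx_h$. These decisions determine $w_h$ with variance of order $(1/k+\sqrt k|w_h|^3)/n$. The variance grows with $|w_h|$ because the decisions become almost deterministic. Incomes determine a large coefficient with variance of order $1/n$. The two variances cross at $|w_h|=k^{-1/6}$, and a unit vector has room for $k^{1/3}$ coefficients of that size.

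The logistic description is only approximate, so a bound for all $n$ needs exact identities. We obtain them from a change of variables. Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $\rho$ be the density of $x_{\le k}$.

**Definition 3.1** (Signed features). For $h\le k$, let $z_h:=(2r_h-1)x_h$. For $T\subseteq[k]$, let $a_T:=\sum_{h\in T}w_hz_h$.

Thus $z$ negates the hidden features, and $\hat x_h=r_hz_h$.

**Lemma 3.1** (Signed features are missing completely at random). *The three objects $R$, $(z,\xi)$ and $x_{>k}$ are independent. The set $R$ is uniform over subsets of $[k]$, and $(z,\xi)$ has density*
$$q(z,\xi)=2^k\rho(z)\,\varphi(\xi)\prod_{\emptyset\ne T\subseteq[k]}\Phi(\xi+a_T).$$

This density has exponentially many factors, but a single sign flip nearly permutes them. To use this, define
$$\lambda:=\frac{\varphi}{\Phi},\qquad \ell(t,a):=\log\frac{\lambda(t)}{\lambda(t+a)},\qquad b(t):=\frac{t}{e^t-1},\quad b(0):=1,$$
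and let $\operatorname{sgn}(0):=0$.

**Lemma 3.2** (An income identity and a disclosure identity). *For every $h\le k$,*
$$\mathbb E[(2r_h-1)y]=w_h\,\mathbb E\hat x_h,\qquad \mathbb E\big[\operatorname{sgn}(\hat x_h)\,b\big(\ell(\xi,w_h\hat x_h)\big)\big]=0 .$$

Our estimator adds the empirical versions of these identities, giving the second weight $k^{1/6}$, and solves for each $w_h$ separately. The unobserved luck $\xi$ is replaced by a residual from a pilot estimate. The next two lemmas show that this replacement causes only a small *relative* error.

**Lemma 3.3** (Luck is large). *There is $c_0=c_0(B)>0$ such that the event $\xi\notin[4c_0\sqrt k,\,2\sqrt k]$ is rare.*

Given $x$ and $\beta>0$, let $Q_\beta$ be the law of a random subset of $[k]$ that contains each $h$ independently with probability $\alpha_h(\beta):=(1+e^{-\beta w_hx_h})^{-1}$.

**Lemma 3.4** (Disclosure is dominated by logistic choice). *There are a function $\beta=\beta(x,y)>0$, a number $\beta_0\in(0,C\sqrt k]$, and an event $\mathcal G$ determined by $(x,y)$ whose complement is rare, such that*
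$$\mathbb P(R=S\mid x,y)\le C\,Q_\beta(S)\quad\text{on }\mathcal G,\text{ for all }S.$$
*Moreover, for all $p\ge2$ and $v\in\mathbb R^d$,*
$$\|\beta-\beta_0\|_p\le C_p,\qquad\|y-\mathbb Ey\|_p\le C_p,\qquad\|v^\top(\hat x-\mathbb E\hat x)\|_p\le C_p\|v\| .$$

**Lemma 3.5** (One round nearly forgets its pilot). *Let $\|\tilde w\|\le B$ and $m\ge k^{1/3}$. Given $\tilde w$ and $4m$ fresh records, Algorithm 1 returns $w^+$ with*
$$\mathbb E\|w^+-w\|^2\le C\,\frac{\Gamma(w)+d-k}{m}+\frac{C}{\sqrt k}\,\|\tilde w-w\|^2 .$$

Theorem 3.3 follows by starting from $\tilde w=0$ and repeating the round with doubling batch sizes.

### 3.2 The cube root cannot be improved

**Theorem 3.4** (Lower bound). *Let $x\sim\mathcal N(0,I_d)$. For every $n\ge1$ and every estimator,*
$$\sup_{\|w\|\le B\sigma}\mathbb E\|\hat w-w\|^2\ge c\,\sigma^2\min\Big\{1,\frac{k^{1/3}+d-k}{n}\Big\}.$$

The difficulty is that the maximum of $2^k$ standard Gaussians fluctuates only on the scale $k^{-1/2}$, so incomes might be far more informative than in ordinary regression. We prevent this with many small coefficients whose hidden features blur the income. Let
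$$H:=\{1,\dots,\lfloor k^{1/3}\rfloor\},\qquad J:=[k]\setminus H,\qquad \tau:=Bk^{-1/6}/4,$$
$$\mathcal W:=\Big\{w:\ w_h\in[\tau,2\tau]\ \ (h\in H),\quad w_j=\tfrac{B}{2\sqrt k}\ \ (j\in J),\quad \|w_{>k}\|^2\le \tfrac{B^2}{2}\Big\}.$$
Every $w\in\mathcal W$ has norm at most $B$.

**Lemma 3.6** (Bounded information). *Let $x\sim\mathcal N(0,I_d)$ and $w\in\mathcal W$. If $i\in H$ or $i>k$, the Fisher information of one record about $w_i$ is at most $C$.*

Assouad's lemma then gives Theorem 3.4. The same calculation shows that the applications alone cannot achieve the cube root.

**Corollary 3.1** (Sample complexity). *Let $x\sim\mathcal N(0,I_d)$ and $0<\epsilon\le c$. Worst-case risk $\epsilon^2\sigma^2$ requires, and is achieved with, $\Theta\big((k^{1/3}+d-k)/\epsilon^2\big)$ records. An estimator that ignores the incomes requires $\Omega(\sqrt k/\epsilon^2)$ records.*

## 4 Conclusion and Future Work

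With independent symmetric features, $k$ optional features together cost the statistician as many samples as $k^{1/3}$ mandatory ones. The gain comes from the agents' choices, and it can be extracted in nearly linear time without enumerating their options.

Our proofs use independence and symmetry, and we do not know which dependent feature distributions retain the gain. We also keep the assumption of [1] that every pattern is tried and receives independent noise. Agents with a budget of applications would have less luck, and the rate as a function of that budget is open. Finally, we have not optimized the dependence on $B$, and we expect a different exponent for feature densities that vanish at their mean.

## A Supplementary material

### A.1 Supplementary material for Section 2

*Proof of the claim in Example 2.1.* Draw $w$ uniformly from the sphere of radius $B\sigma$. Let $\Pi$ be the projection onto the span of the $n$ feature vectors. Given the features, the reflection $w\mapsto\Pi w-(I-\Pi)w$ preserves both the prior and the data. The Bayes risk is therefore at least $\mathbb E\|(I-\Pi)w\|^2\ge B^2\sigma^2(1-n/d)$. □

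### A.2 Supplementary material for Section 3

#### A.2.1 Algorithms

**Algorithm 1** (One round)

*Require:* a pilot $\tilde w$ and $4m$ fresh records.

1. Group the records into $2m$ pairs. From each pair keep the first record $(R,\hat x,y)$ and the income $y'$ of the second. Let $\operatorname{avg}_1$ be the average over the first $m$ pairs, and $\operatorname{avg}$ the average over the other $m$.
2. Compute $\gamma:=\operatorname{avg}_1\big[\tilde w^\top\hat x-(2|R|-k)(y-y')\big]$.
3. For each of the other $m$ pairs, set $\tilde\xi:=y-\tilde w^\top\hat x+\gamma$.
4. For each $h\le k$, form the continuous nonincreasing function
$$G_h(v):=k^{1/6}\operatorname{avg}\big[\operatorname{sgn}(\hat x_h)\,b(\ell(\tilde\xi,v\hat x_h))\big]+\operatorname{sgn}(\operatorname{avg}\hat x_h)\operatorname{avg}\big[(2r_h-1)(y-y')-v\hat x_h\big].$$
 Let $v_h$ be a zero of $G_h$ in $[-B,B]$, found by bisection to within $(km)^{-1/2}$. If there is no zero, take $v_h=B$ when $G_h>0$ and $v_h=-B$ when $G_h<0$.
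5. For each $i>k$, set $v_i:=\operatorname{avg}[x_i(y-y')]$.
6. Return the projection $w^+$ of $(v_1,\dots,v_d)$ onto the ball of radius $B$.

**Algorithm 2** (Estimate $w$)

1. Set $\hat w\leftarrow0$ and $m\leftarrow\lceil k^{1/3}\rceil$.
2. While at least $4m$ unused records remain, replace $\hat w$ by the output of Algorithm 1 with pilot $\hat w$, and then double $m$.
3. Return $\hat w$.

#### A.2.2 Missing proofs

We use three standard facts.

**(F1)** The function $\kappa(t):=-(\log\lambda)'(t)=t+\lambda(t)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Its derivative is the variance of a truncated standard normal, so $0<\kappa'<1$. Also $t^+\le\kappa(t)\le t^++1$ and $\ell(t,a)=\int_t^{t+a}\kappa$.

**(F2)** The function $b$ is positive, smooth and convex, with $b(-t)=e^tb(t)=b(t)+t$. We have $-1<b'<0$ everywhere and $b'\le-\frac12$ on $(-\infty,0]$. For $t\ge0$, $b(t)+|b'(t)|\le Ce^{-t/2}$.

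**(F3)** Martingale differences satisfy $\|\sum_iX_i\|_p^2\le C_p\sum_i\|X_i\|_p^2$ for $p\ge2$, by the Burkholder and Minkowski inequalities.

We also use that, by Cauchy–Schwarz, a variable whose $L^2$ norm is polynomial in $k$ contributes less than any fixed power of $1/k$ on a rare event.

*Proof of Lemma 3.1.* Fix $S$, and define $z$ and $a_T$ with $S$ in place of $R$. Then $\mu_S-\mu_{S\triangle T}=a_T$. Up to a null set, $R=S$ exactly when
$$\varepsilon_{S\triangle T}\le\varepsilon_S+a_T\quad\text{for all }T\ne\emptyset .$$
The map $x_{\le k}\mapsto z$ preserves $\rho$. So on the event $\{R=S\}$, the pair $(z,\xi)$ has sub-density $2^{-k}q$. This depends on neither $S$ nor $x_{>k}$, which proves all three claims. □

*Proof of Lemma 3.2.* We have $y=\xi+\sum_{j\le k}r_jw_jz_j+\sum_{i>k}w_ix_i$. By Lemma 3.1, the centered sign $2r_h-1$ is independent of every term except $r_hw_hz_h$. Hence $\mathbb E[(2r_h-1)y]=\frac12w_h\mathbb Ez_h=w_h\mathbb E\hat x_h$.

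For the second identity, write $q=2^k\rho(z)\lambda(\xi)\prod_{T\subseteq[k]}\Phi(\xi+a_T)$, where the product now includes $T=\emptyset$. Let $\ell_h:=\ell(\xi,w_hz_h)$. Consider the map that sends $(z_h,\xi)$ to $(-z_h,\ \xi+w_hz_h)$ and fixes the other coordinates. It is a volume-preserving involution. It sends $\xi+a_T$ to $\xi+a_{T\triangle\{h\}}$ and $\ell_h$ to $-\ell_h$. It therefore preserves the product and multiplies $q$ by $e^{-\ell_h}$. So for every measurable $g\ge0$,
$$\mathbb E\,g(-z_h,-\ell_h)=\mathbb E\big[g(z_h,\ell_h)e^{-\ell_h}\big].\tag{1}$$
Taking $g(s,t)=\mathbb 1\{s>0\}\,b(-t)$ gives $\mathbb E[b(\ell_h);z_h<0]=\mathbb E[b(\ell_h);z_h>0]$. Both sides are finite by (F1) and (F2). Since $r_h$ is independent of $(z,\xi)$, the expectation in the lemma equals $\frac12\mathbb E[\operatorname{sgn}(z_h)b(\ell_h)]=0$. □

*Proof of Lemma 3.3.* A union bound gives $\mathbb P(\xi>2\sqrt k)\le2^ke^{-2k}$.

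Let $l:=\lfloor k/(2+16B^2)\rfloor$, and let $F\subseteq[k]$ index the $l$ smallest values of $|w_h|$. Then $\|w_F\|^2\le B^2l/k\le1/16$. By Bernstein's inequality, $\|x_F\|>2\sqrt l$ is rare. Outside that event, $|a_T|\le\sqrt l/2$ for all $T\subseteq F$.

The probability that some $S$ has $\max_{T\subseteq F}\varepsilon_{S\triangle T}\le\sqrt l$ is at most $2^k\exp\big(-2^l(1-\Phi(\sqrt l))\big)$. Since $\log2>1/2$, the quantity $2^l(1-\Phi(\sqrt l))$ grows exponentially in $l$, so this event is also rare. Outside both events,
$$\xi\ge\max_{T\subseteq F}(\varepsilon_{R\triangle T}-a_T)\ge\sqrt l/2 .\qquad\square$$

*Proof of Lemma 3.4.* **Income.** Given $x$, the income is a $1$-Lipschitz function of the Gaussian vector $\varepsilon$, so $\|y-\mathbb E[y|x]\|_p\le C_p$. The function $\mathbb E[y|x]$ is $|w_i|$-Lipschitz in $x_i$, so its Doob martingale differences have $L^p$ norm at most $C_p|w_i|$. Then (F3) gives $\|y-\mathbb Ey\|_p\le C_p$.

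**The tilt.** Put $\alpha_i\equiv1$ for $i>k$, and define for $t>0$
$$\bar\mu(t):=\sum_{i\le d}w_ix_i\alpha_i(t),\qquad Y(t):=\bar\mu(t)+\kappa^{-1}(t).$$
Here $\bar\mu(t)$ is the mean of $\mu_S$ under $Q_t$, and it is bounded and nondecreasing in $t$. By (F1), $Y$ and $\mathbb EY$ are increasing bijections from $(0,\infty)$ onto $\mathbb R$, and $Y'\ge1$. Define $\beta$ by $Y(\beta)=y$, and $\beta_0$ by $\mathbb EY(\beta_0)=\mathbb Ey$. Then
$$|\beta-\beta_0|\le|y-Y(\beta_0)|\le|y-\mathbb Ey|+|\bar\mu(\beta_0)-\mathbb E\bar\mu(\beta_0)| .$$
The terms of $\bar\mu(\beta_0)$ are independent, so (F3) gives $\|\beta-\beta_0\|_p\le C_p$.

**Domination.** Given $x$, the joint density of $(R,y)$ at $(S,y)$ is $\lambda(y-\mu_S)\prod_{S'}\Phi(y-\mu_{S'})$. Hence
$$\pi(S):=\mathbb P(R=S\mid x,y)=\frac{\lambda(y-\mu_S)}{L},\qquad L:=\sum_{S'}\lambda(y-\mu_{S'}).\tag{2}$$
Write $\bar\mu=\bar\mu(\beta)$, so that $\beta=\kappa(y-\bar\mu)$. By Taylor's theorem and (F1),
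$$\log\lambda(y-\mu_S)=\log\lambda(y-\bar\mu)+\beta(\mu_S-\bar\mu)-\vartheta_S,\qquad0\le\vartheta_S\le\tfrac12(\mu_S-\bar\mu)^2 .$$
Since $Q_\beta(S)\propto e^{\beta\mu_S}$, Jensen's inequality gives
$$\pi(S)=\frac{Q_\beta(S)e^{-\vartheta_S}}{\mathbb E_{Q_\beta}e^{-\vartheta}}\le e^{V/2}Q_\beta(S),\qquad V:=\sum_{h\le k}w_h^2x_h^2\,\alpha_h(\beta)(1-\alpha_h(\beta)).$$
Let $Z:=\sum_{h\le k}w_h^2x_h^2$. Then $V\le\min\{Z,\ k/\beta^2\}$, where the second bound uses $t^2e^{-|t|}\le1$.

The event $Z>k^{1/4}$ is rare because $\|Z\|_p\le C_p$. Outside it, Hoeffding's inequality under $Q_\beta$ gives
$$\mathbb P\big(|\mu_R-\bar\mu|>c_0\sqrt k\ \big|\ x,y\big)\le2\exp\big(k^{1/4}/2-2c_0^2k^{3/4}\big).$$
Now $\beta=\kappa(\xi+\mu_R-\bar\mu)$. By Lemma 3.3, $3c_0\sqrt k\le\beta\le C\sqrt k$ outside a rare event. Together with $\|\beta-\beta_0\|_2\le C$, this gives $\beta_0\le C\sqrt k$. On $\mathcal G:=\{\beta\ge3c_0\sqrt k\}$ we have $V\le C$, which proves the domination.

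**Linear forms.** Decompose
$$v^\top\hat x=\sum_{h\le k}v_hx_h\big(r_h-\alpha_h(\beta)\big)+\sum_{h\le k}v_hx_h\big(\alpha_h(\beta)-\alpha_h(\beta_0)\big)+\sum_{i\le d}v_ix_i\alpha_i(\beta_0).$$

- On $\mathcal G$, domination and Hoeffding's inequality bound the $p$th absolute moment of the first sum, given $(x,y)$, by $C_p(\sum_hv_h^2x_h^2)^{p/2}$. On the rare complement, this sum has absolute value at most $\|v\|\|x_{\le k}\|$.
- The second sum has absolute value at most $|\beta-\beta_0|\sum_h|v_hw_h|x_h^2$.
- The third sum has independent terms, so (F3) applies after centering.

By the Hölder and Minkowski inequalities, $v^\top\hat x$ is within $C_p\|v\|$ of a constant in $L^p$. It is therefore within $2C_p\|v\|$ of its mean. □

The next lemma quantifies how often luck makes an agent show a feature that hurts her, or hide one that helps.

**Lemma A.1** (Frequency of wrong-signed decisions). *Fix $h\le k$. Let $\theta:=1+\sqrt k|w_h|$ and $I:=[\frac1{2A\theta},\frac1{A\theta}]$. For each integer $p\ge1$:*

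*(a) $\mathbb E\big[|z_h|^p\exp(-c_0\sqrt k\,(w_hz_h)^+)\big]\le C_p\theta^{-p-1}$.*

*(b) $\mathbb E\,b(\ell_h)^p\le C_p/\theta$.*

*(c) $\mathbb P(z_h\in I)\ge c/\theta$ and $\mathbb P(-z_h\in I)\ge c/\theta$.*

*Proof.* Negating both $w_h$ and $x_h$ negates $z_h$ and leaves all offers unchanged, so assume $w_h\ge0$. Note that $|z_h|=|x_h|$ and $\theta\le C\sqrt k$. For each integer $j\ge0$,
$$\mathbb E\big[|x_h|^je^{-c_0\sqrt kw_h|x_h|}\big]\le C_j\theta^{-j-1}.\tag{3}$$
This follows from the density bound when $\sqrt kw_h\ge1$, and from the moment bound otherwise.

On $\{z_h>0\}$, (F1) gives $\ell_h\ge\xi^+w_hz_h$. So Lemma 3.3 and (3) yield
$$U_j:=\mathbb E\big[z_h^je^{-\ell_h/2};\ z_h>0\big]\le C_j\theta^{-j-1}.$$

For (a), the contribution of $\{z_h>0\}$ is bounded by (3). By (1), the contribution of $\{z_h<0\}$ equals $\mathbb E[z_h^pe^{-\ell_h};z_h>0]\le U_p$.

For (b), (1) and (F2) give
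$$\mathbb E\,b(\ell_h)^p=\mathbb E\big[b(\ell_h)^p+b(-\ell_h)^pe^{-\ell_h};\ z_h>0\big]\le C_pU_0 .$$

For (c), (1) gives $\mathbb P(-z_h\in I)=\mathbb E[e^{-\ell_h};z_h\in I]\le\mathbb P(z_h\in I)$. Since $\mathbb P(|x_h|\in I)\ge1/(A^2\theta)$, the first bound follows. If $z_h\in I$ and $\xi\le2\sqrt k$, then $w_hz_h\le k^{-1/2}$, and so $\ell_h\le4$. Lemma 3.3 now gives the second bound. □

*Proof of Lemma 3.5.* Put $\Delta:=\|\tilde w-w\|\le2B$ and $K:=k^{1/6}$.

**Step 1: the residuals.** Summing the income identity over $h$ gives $\mathbb E\gamma=(\tilde w-w)^\top\mathbb E\hat x$. Hence
$$\tilde\xi=\xi+\eta+\zeta,\qquad\eta:=\gamma-\mathbb E\gamma,\qquad\zeta:=(w-\tilde w)^\top(\hat x-\mathbb E\hat x).$$
Lemma 3.4 gives $\|\zeta\|_p\le C_p\Delta$. Since $|R|$ is binomial, $\|2|R|-k\|_4\le C\sqrt k$, so the same lemma gives $\mathbb E\eta^2\le Ck/m$.

By Chebyshev's inequality, $|\eta|>c_0\sqrt k$ has probability at most $C/m$. The loss never exceeds $4B^2$, so this event contributes at most $C/m$ to the risk. From now on, condition on the first $m$ pairs and assume $|\eta|\le c_0\sqrt k$. The remaining pairs are i.i.d.

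Fix $h\le k$, take $\theta$ and $I$ from Lemma A.1, and set
$$u:=K^2/\theta,\qquad\omega^2:=\eta^2/k+\Delta^2/\sqrt k .$$
Call a record *regular* if $\xi\ge4c_0\sqrt k$, $|\zeta|\le c_0\sqrt k$ and $B|x_h|\le c_0\sqrt k$. Being irregular is rare. A regular record has $\tilde\xi\ge2c_0\sqrt k$.

**Step 2: $G_h$ is small at the truth.** Let $\psi(t):=\operatorname{sgn}(\hat x_h)\,b(\ell(t,w_h\hat x_h))$. By (F1), $|\partial_t\ell(t,a)|\le|a|$. By (F2), $|\psi'(t)|\le|w_hz_h|$ for all $t$. For $t\ge2c_0\sqrt k$ we also have $|\psi'(t)|\le C|w_hz_h|e^{-c_0\sqrt k(w_hz_h)^+}$. Therefore
$$|\psi(\tilde\xi)-\psi(\xi)|\le C|w_h|\,|\eta+\zeta|\,W,\qquad W:=|z_h|\big(e^{-c_0\sqrt k(w_hz_h)^+}+\mathbb 1\{\text{irregular}\}\big).\tag{4}$$
Lemma A.1(a) gives $\mathbb EW^p\le C_p\theta^{-p-1}$.

By Lemma 3.2, $\mathbb E\psi(\xi)=0$. Applying Cauchy–Schwarz to the $\zeta$ term in (4), and then using $K/\theta^2=u^2/\sqrt k$ and $\theta\le C\sqrt k$, we get
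$$K|\mathbb E\psi(\tilde\xi)|\le CK|w_h|\big(|\eta|\theta^{-2}+\Delta\theta^{-3/2}\big)\le C|w_h|u^2\omega .$$

On regular records, the bound in (4) is at most $C\theta W$. With Lemma A.1(b), this gives $\mathbb E|\psi(\tilde\xi)|^p\le C/\theta$ for $p=2,4$. Expanding the fourth moment of a centered average and using $m\ge K^2$,
$$K^4\,\mathbb E\big(\operatorname{avg}\psi(\tilde\xi)-\mathbb E\psi(\tilde\xi)\big)^4\le CK^4\Big(\frac1{\theta^2m^2}+\frac1{\theta m^3}\Big)\le\frac{C(1+u)^2}{m^2}.$$
The terms $(2r_h-1)(y-y')-w_h\hat x_h$ are centered by Lemma 3.2 and have bounded fourth moments by Lemma 3.4. Their average has $L^4$ norm at most $C/\sqrt m$, and multiplying it by a sign cannot increase that norm. Altogether,
$$\|G_h(w_h)\|_4^2\le C(1+u)/m+Cw_h^2u^4\omega^2.\tag{5}$$

**Step 3: $G_h$ is steep everywhere.** Differentiating,
$$-G_h'(v)=K\operatorname{avg}\big[|\hat x_h|\,|b'(\ell(\tilde\xi,v\hat x_h))|\,\kappa(\tilde\xi+v\hat x_h)\big]+|\operatorname{avg}\hat x_h| .$$
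Every term is nonnegative. If $|v|\le B$, a regular record with $v\hat x_h\le0$ has $|b'|\ge\frac12$ and $\kappa\ge c_0\sqrt k$. Let $X_\pm:=\operatorname{avg}[(\hat x_h)^\pm\mathbb 1\{\text{regular}\}]$. Then
$$\Lambda:=\min_{|v|\le B}\big(-G_h'(v)\big)\ge\tfrac{c_0}2K^4\min\{X_+,X_-\}+|\operatorname{avg}\hat x_h| .$$
We bound this from below in two ways.

First, $c_0K^4/2\ge1$ and $\min\{X_+,X_-\}+|X_+-X_-|\ge\frac12(X_++X_-)$. Hence
$$\Lambda\ge\operatorname{avg}\big[|\hat x_h|\big(\tfrac12\mathbb 1\{\text{regular}\}-\mathbb 1\{\text{irregular}\}\big)\big].$$
The summands are sub-Gaussian. Their mean is $\frac14\mathbb E|x_h|-O(1/k)$, which is at least some constant $2c_1>0$. So $\mathbb P(\Lambda<c_1)\le2e^{-cm}$.

Second, by Lemma 3.1 and Lemma A.1(c), a record is regular with $\hat x_h\in I$ with probability at least $c/\theta$. The same holds for $-I$. By the multiplicative Chernoff bound, with probability at least $1-2e^{-cm/\theta}\ge1-2e^{-cu}$, both $X_+$ and $X_-$ are at least $c/\theta^2$. In that case $\Lambda\ge cu^2$.

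Consequently,
$$\mathbb E[\Lambda^{-4};\ \Lambda\ge c_1]\le\max\{c_1,cu^2\}^{-4}+2c_1^{-4}e^{-cu}\le C(1+u)^{-8}.\tag{6}$$

**Step 4: summing the errors.** When $\Lambda>0$, monotonicity gives $|v_h-w_h|\le|G_h(w_h)|/\Lambda+(km)^{-1/2}$. This also holds when $v_h$ is an endpoint, since $|w_h|\le B$. On $\{\Lambda\ge c_1\}$, apply Cauchy–Schwarz with (5) and (6). On the complement, use $|v_h-w_h|\le2B$. This gives
$$\mathbb E(v_h-w_h)^2\le\frac{C}{m(1+u)^3}+Cw_h^2\omega^2+Ce^{-cm}+\frac2{km}.$$
Since $u^3=k/\theta^3$,
$$(1+u)^{-3}\le\min\{1,\theta^3/k\}\le4/k+4\min\{1,\sqrt k|w_h|^3\}.$$
Also $ke^{-cm}\le m^3e^{-cm}\le C/m$. The optional coordinates thus contribute at most $C\Gamma(w)/m+C\omega^2$.

For $i>k$, the variable $y-w_ix_i$ is independent of $x_i$. So $v_i$ is unbiased, and by Lemma 3.4 its variance is at most $C/m$. Projection onto the ball cannot increase the error. Finally, averaging over the first $m$ pairs gives $\mathbb E\omega^2\le C/m+\Delta^2/\sqrt k$. □

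*Proof of Theorem 3.3.* Let $N:=\Gamma(w)+d-k\ge1$ and $m_t:=2^{t-1}\lceil k^{1/3}\rceil$. Let $E_t$ be the risk after round $t$. Each round uses fresh records, so Lemma 3.5 gives
$$E_t\le CN/m_t+CE_{t-1}/\sqrt k,\qquad E_0\le B^2 .$$
For $k\ge k_0$ we have $m_1\le\sqrt k$ and $C/\sqrt k\le1/4$. The first fact gives $E_1\le C'N/m_1$ for some constant $C'\ge2C$. The second then gives, by induction,
$$E_t\le(C+C'/2)N/m_t\le C'N/m_t .$$

If $n\ge8k^{1/3}$, at least one round is run, and the last round has $m_t>n/16$. This proves the second bound. Since $\min\{1,s\}\le s^{2/3}$ for $s\ge0$, we have $\Gamma(w)\le1+B^2k^{1/3}$. The first bound follows from this and from $\|\hat w-w\|\le2B$, which also covers $n<8k^{1/3}$.

A round costs $O(md)$ operations, plus $O(\log(km))$ evaluations of each $G_h$ at cost $O(m)$ each. Summing over rounds gives the running time. □

*Proof of Lemma 3.6.* For fixed $k$, every derivative of $\log q$ in $(w,z,\xi)$ grows at most polynomially, and $q$ is at most $2^k$ times a Gaussian density. This justifies the differentiations under the integral and the integrations by parts below.

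Let $\nu:=-(\log\Phi)''=\lambda\kappa$. For all real $t$,
$$\nu(t)\le3\sqrt k\,\lambda(t)+4^{-k},\qquad\lambda(t)\le-C\sqrt k\log\Phi(t)+4^{-k}.\tag{7}$$
For $t>2\sqrt k$, both left sides are at most $2(t+1)\varphi(t)\le4^{-k}$. For $t\le2\sqrt k$, use (F1) and the bound $\lambda(t)\le-C(1+t^+)\log\Phi(t)$, which follows from Mills' ratio asymptotics and continuity.

Let $q_R$ be the marginal density of $(z_R,\xi)$ under $q$. By Lemma 3.1, a record has density $2^{-k}q_R(z_R,\,y-w^\top\hat x)\prod_{j>k}\varphi(x_j)$. Its score in $w_i$ is
$$\mathbb E[\partial_{w_i}\log q\mid R,z_R,\xi]-\hat x_i\,\partial_\xi\log q_R .$$
The Fisher information is therefore at most $2\mathcal I_1+2\mathcal I_2$, where
$$\mathcal I_1:=\mathbb E(\partial_{w_i}\log q)^2,\qquad\mathcal I_2:=\mathbb E\big[\hat x_i^2(\partial_\xi\log q_R)^2\big].$$

**Step 1: bounding $\mathcal I_1$.** If $i>k$, then $\mathcal I_1=0$. Let $i\le k$ with $w_i>0$, and put $L_i:=\sum_{T\ni i}\lambda(\xi+a_T)$. The information identity and (7) give
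$$\mathcal I_1=\mathbb E\Big[z_i^2\sum_{T\ni i}\nu(\xi+a_T)\Big]\le3\sqrt k\,\mathbb E[z_i^2L_i]+2^{-k}.$$
Since $\partial_{z_i}\log q=-z_i+w_iL_i$, integration by parts gives $w_i\mathbb E[z_i^2L_i]=\mathbb E[z_i^3-2z_i]$. The variable $|z_i|$ is half-normal, so $\mathbb E[|z_i|^3-2|z_i|]=0$. By Lemma A.1(a),
$$\mathbb E[z_i^3-2z_i]=-2\,\mathbb E\big[|z_i|^3-2|z_i|;\ z_i<0\big]\le4\,\mathbb E\big[|z_i|;\ z_i<0\big]\le\frac{C}{kw_i^2}.$$
Hence, for any $w$ with $\|w\|\le B$ and $w_i>0$,
$$\mathcal I_1\le\frac{C}{\sqrt k\,w_i^3}+2^{-k}.\tag{8}$$
For $w\in\mathcal W$ and $i\in H$, this is at most $C$.

**Step 2: the distance between competing patterns.** Given $(x,y)$, draw $R'$ from the law $\pi$ in (2), independently of $R$. Define
$$X:=|(R\triangle R')\cap J|,\qquad M(t):=\sum_{j\in J}2\alpha_j(t)(1-\alpha_j(t)),\qquad M_0:=\mathbb EM(\beta_0).$$
We have $|J|\ge k/2$ and $\beta_0w_j\le C$ for $j\in J$, so $ck\le M_0\le k$. We claim that
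$$\|X-M_0\|_4\le C\sqrt k,\qquad\|L\|_4\le C\sqrt k.\tag{9}$$

The first bound is the sum of three estimates.

- Under $Q_\beta\otimes Q_\beta$, the variable $X$ is a sum of independent Bernoulli variables with total mean $M(\beta)$. The domination in Lemma 3.4 gives $\|X-M(\beta)\|_4\le C\sqrt k$.
- We have $|M(\beta)-M(\beta_0)|\le|\beta-\beta_0|\sum_{j\in J}|w_jx_j|$. By Lemma 3.4 and Hölder's inequality, this has $L^4$ norm at most $C\sqrt k$.
- The terms of $M(\beta_0)$ are independent and bounded, so $\|M(\beta_0)-M_0\|_4\le C\sqrt k$.

For the second bound, $t\mapsto\prod_S\Phi(t-\mu_S)$ is the distribution function of $y$ given $x$. So $-\sum_S\log\Phi(y-\mu_S)$ is a standard exponential variable, and (7) gives $\|L\|_4\le C\sqrt k$.

**Step 3: bounding $\mathcal I_2$.** We show that a shift in luck can be absorbed by a short shift of the hidden features. Given $R$, define $g\in\mathbb R^k$ by $g_j:=-2/(M_0w_j)$ for $j\in J\setminus R$, and $g_j:=0$ otherwise. Then $\|g\|^2\le16k^2/(M_0B)^2\le C$. Since $g$ is supported on hidden coordinates,
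$$q_R(z_R,\xi+t)=\int e^{-U(t)}\,dz_{[k]\setminus R},\qquad U(t):=-\log q(z+tg,\ \xi+t).$$
Differentiating twice at $t=0$,
$$-\partial_\xi^2\log q_R=\mathbb E[U''(0)\mid R,z_R,\xi]-\operatorname{Var}[U'(0)\mid R,z_R,\xi],$$
where
$$U''(0)=1+\|g\|^2+\sum_{T\ne\emptyset}\nu(\xi+a_T)\Big(1-\frac{2|(T\cap J)\setminus R|}{M_0}\Big)^2\ge0 .$$
The weight $\hat x_i^2$ is a function of $(R,z_R,x_{>k})$ and is at most $x_i^2$. Integrating by parts in $\xi$ and dropping the variance term,
$$\mathcal I_2=\mathbb E\big[\hat x_i^2\,(-\partial_\xi^2\log q_R)\big]\le\mathbb E\big[x_i^2\,U''(0)\big].$$

The factor $x_i^2$ is a function of $(z,x_{>k})$. By Lemma 3.1 we may therefore average over the uniform set $R$ first, which gives
$$\mathbb E_R\big(M_0-2|(T\cap J)\setminus R|\big)^2=(M_0-|T\cap J|)^2+|T\cap J| .$$
Using (7) and $M_0\ge ck$,
$$\mathcal I_2\le C+Ck^{-3/2}\,\mathbb E\Big[x_i^2\sum_T\lambda(\xi+a_T)\big((|T\cap J|-M_0)^2+k\big)\Big].$$
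Finally, $\xi+a_T=y-\mu_{R\triangle T}$, so $\lambda(\xi+a_T)=L\,\pi(R\triangle T)$ by (2). The last expectation thus equals
$$\mathbb E\big[x_i^2L\big((X-M_0)^2+k\big)\big]\le\|x_i^2\|_4\,\|L\|_4\,\big(\|X-M_0\|_4^2+k\big)\le Ck^{3/2},$$
by Hölder's inequality and (9). Hence $\mathcal I_2\le C$. □

*Proof of Theorem 3.4.* We use Assouad's lemma in the following form [15, Theorem 2.12]. Suppose that $2^N$ parameter vectors form an axis-parallel cube of side $\delta$, and that the data distributions at adjacent vertices have total variation distance at most $1/2$. Then every estimator has risk at least $N\delta^2/16$ at some vertex.

Let $N:=|H|+d-k$ and $\delta:=c_2\min\{n^{-1/2},N^{-1/2}\}$, with $0<c_2\le B/8$. Take the cube with $w_h\in\{\tau,\tau+\delta\}$ for $h\in H$, with $w_i\in\{0,\delta\}$ for $i>k$, and with $w_j=B/(2\sqrt k)$ for $j\in J$. Since $\delta\le\tau$ and $(d-k)\delta^2\le B^2/2$, its convex hull lies in $\mathcal W$.

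Let $f_t$, for $0\le t\le\delta$, be the density of one record along an edge, and let $\mathcal I(t)$ be its Fisher information. By Cauchy–Schwarz and Lemma 3.6,
$$\int\big(\sqrt{f_\delta}-\sqrt{f_0}\big)^2\le\frac\delta4\int_0^\delta\mathcal I(t)\,dt\le C\delta^2.\tag{10}$$
Squared Hellinger distance is subadditive over independent records. The total variation distance for $n$ records is therefore at most $\sqrt{Cn}\,\delta$, which is at most $1/2$ when $c_2$ is small enough. So the risk is at least $N\delta^2/16=c_2^2\min\{N/n,1\}/16$ at some vertex. Since $|H|\ge k^{1/3}/2$, the theorem follows. □

*Proof of Corollary 3.1.* The first claim combines Theorems 3.3 and 3.4.

For the second, let $w_1$ range over $[B/2,B]$ and set the other coefficients to $0$. The pair $(R,\hat x)$ is a fixed function of $(R,z,\xi,x_{>k})$. By Lemma 3.1 and (8), its Fisher information about $w_1$ is at most $\mathcal I_1\le C/\sqrt k$. Apply the argument of (10) and Assouad's lemma with $N=1$ and $\delta^2=c\min\{1,\sqrt k/n\}$. This shows that every estimator based on the applications alone has worst-case risk at least $c\min\{1,\sqrt k/n\}$. □
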